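\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One Node at a Time: A Short Proof that Global Coding
Approximates the Diffusion Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Similarities Global Coding (LSGC) encodes a data point by a random
walk over $K$ bases. Shaban, Rabiee and Najibi showed that, for Gaussian
similarities on bounded data, the paths omitted by this code carry an
$\mathcal{O}(K^{-1})$ fraction of the diffusion kernel. We prove their
theorem in a few lines by varying a single node of a path, with no estimate
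of multi-step transitions. The bound has the same dependence on the
bandwidth and remains linear in the walk length. Exact examples show that its
numerical factor, which corrects the one originally printed, is optimal.
\end{abstract}

\begin{IEEEkeywords}
Feature coding, diffusion kernel, random walk, approximation error.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Coding by Random Walks}
\IEEEPARstart{A}{coding} algorithm describes a data point through its
affinities to the bases $\bb_1,\dots,\bb_K$ of a dictionary. In Soft
Assignment Coding (SAC) \cite{sac} the affinities are Gaussian similarities.
In sparse coding \cite{sc} and Locality-constrained Linear Coding (LLC)
\cite{llc} they are reconstruction coefficients. LSGC \cite{cvpr,lsgc}
spreads such local affinities along a $t$-step walk over the bases, so that
the code follows the shape of the data.

The authors of \cite{lsgc} justify this construction by comparing it with the
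diffusion kernel \cite{diffusion}. That kernel sums over all $2t$-step paths
between two points $\x$ and $\y$, whereas the inner product of their codes
uses only the paths whose interior nodes are bases. Their main result
\cite[Theorem~1]{lsgc} is that the remaining paths have relative weight
$\mathcal{O}(K^{-1})$.

\subsection{The Multi-step Comparison Drawback}
The only earlier proof of this theorem that we know is in the appendix of
\cite{lsgc}. It has four stages:
\begin{itemize}
\item[1)] \textbf{Splitting:} the omitted paths are cut at a return time, and
the full kernel is expanded at that time by the Chapman--Kolmogorov equation.
\item[2)] \textbf{One-step comparison:} Gaussian weights from two different
starting points are compared, and the comparison is carried through the
degree normalization.
\item[3)] \textbf{Multi-step comparison:} a second expansion extends the
comparison to walks of any length.
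\item[4)] \textbf{Substitution:} the result is applied to both pieces of the
split walk inside a double sum of ratios.
\end{itemize}
Multi-step kernels enter because the two pieces of the walk are summed before
they are compared. If individual paths are compared first, all but two edges
cancel.

\subsection{Paper Contributions}
We keep the sum over return times from \cite{lsgc} and replace everything
else by upper and lower bounds on one explicit factor. The resulting proof is
a single paragraph and uses no lemma. Three further points are independent of
that simplification. 1) The bound holds for all symmetric weights in a fixed
positive range. 2) We account for a difference in degree normalization
between the codes and the diffusion kernel, which is passed over in
\cite{lsgc}. 3) We determine the correct numerical factor and show that the
hypotheses cannot simply be dropped.

Varying one coordinate while the others are frozen is a standard device,
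familiar from finite energy arguments in percolation \cite{ns}. For general
stationary Markov chains, \cite[Lemma~3.1]{bridge} gives an inequality of the
same form as ours: a conditional probability of visiting a set is at most the
number of times considered, multiplied by a bridge coefficient and by the
stationary mass of the set. We claim no novelty for this principle, and we
use no result from either paper. Our contribution is its direct application
to the LSGC path weights.

Section~\ref{sec:method} gives the definitions and statements,
Section~\ref{sec:examples} tests the bound on exact examples, and
Section~\ref{sec:conclusion} concludes. The proof of the theorem is in the
Appendix and needs only (\ref{eq:range}), (\ref{eq:weight}) and the
definitions next to them.

\section{Proposed Analysis}
\label{sec:method}

\subsection{The Diffusion Kernel and Its Residual}
Let $K,t\ge1$ be integers. Consider the graph on the $N=K+2$ nodes
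$\mathbf{S}=\{\x,\y,\bb_1,\dots,\bb_K\}$, which are counted separately even
if their positions coincide. Let $\R$ be a symmetric relation matrix such
that, for some $\eps>0$,
\begin{equation}
\label{eq:range}
\eps\le\R(\uu,\vv)\le1\qquad\text{for all }\uu,\vv\in\mathbf{S}.
\end{equation}
This includes the setting of the proof in \cite{lsgc}; see
Section~\ref{sec:relations}. The degree of a node is
$d(\uu)=\sum_{\z\in\mathbf{S}}\R(\uu,\z)$. A \emph{path} is any sequence
$\x=\vv_0,\vv_1,\dots,\vv_{2t}=\y$ of nodes, with repetitions allowed. Its
\emph{weight} is
\begin{equation}
\label{eq:weight}
\prod_{i=1}^{2t}\frac{\R(\vv_{i-1},\vv_i)}{\sqrt{d(\vv_{i-1})\,d(\vv_i)}}.
\end{equation}
The diffusion kernel $\tilde p^{2t}(\x,\y)$ is the total weight of all paths.
The residual $\mathbf{r}^{2t}(\x,\y)$ is the total weight of the paths that
visit $\x$ or $\y$ more than once, that is, those with $\vv_j\in\{\x,\y\}$
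for some $1\le j\le2t-1$.

The encoder itself works with the degrees
$d_0(\uu)=\sum_{i=1}^K\R(\uu,\bb_i)$ taken over the bases alone. It forms
\begin{align}
\tilde{\mathbf{P}}_{ij}
&=\frac{\R(\bb_i,\bb_j)}{\sqrt{d_0(\bb_i)\,d_0(\bb_j)}},\\
\tilde{\mathbf{l}}_{(i)}(\x)
&=\frac{\R(\x,\bb_i)}{\sqrt{d_0(\x)\big(d_0(\bb_i)+\R(\x,\bb_i)\big)}},
\end{align}
and returns
$\mathbf{c}^t(\x)=\tilde{\mathbf{P}}^{t-1}\tilde{\mathbf{l}}(\x)$. The LSGC
kernel is
$\mathcal{K}^{2t}(\x,\y)=\mathbf{c}^t(\x)^\top\mathbf{c}^t(\y)$. We drop the
arguments $(\x,\y)$ when convenient.

In \cite[Lemma~1]{lsgc}, $\mathcal{K}^{2t}$ is identified with
$\tilde p^{2t}-\mathbf{r}^{2t}$. This is exact if the same degrees are used
on both sides. With the encoder's degrees, the relation is as follows.

\begin{lemma}
\label{lem:degrees}
Under (\ref{eq:range}),
\begin{equation}
1\le\frac{\mathcal{K}^{2t}}{\tilde p^{2t}-\mathbf{r}^{2t}}
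\le\Big(1+\frac{2}{\eps K}\Big)^{2t}.
\end{equation}
\end{lemma}

To see this, expand $\mathcal{K}^{2t}=\tilde{\mathbf{l}}(\x)^\top
\tilde{\mathbf{P}}^{2t-2}\,\tilde{\mathbf{l}}(\y)$. Like
$\tilde p^{2t}-\mathbf{r}^{2t}$, it is a sum over the paths whose interior
nodes are all bases. The term of a path is (\ref{eq:weight}), with each of
the $4t$ factors $\sqrt{d(\uu)}$ replaced by some $\sqrt{d'}$ where
$d_0(\uu)\le d'\le d(\uu)$. Since $d(\uu)\le d_0(\uu)+2$ and
$d_0(\uu)\ge\eps K$, every ratio $d(\uu)/d'$ lies between $1$ and
$1+2/(\eps K)$. This proves the lemma. The argument is unchanged if the
encoder counts a self-loop in the degree of the point being coded.

The main theorem, whose proof does not use Lemma~\ref{lem:degrees}, controls
the residual.

\begin{theorem}
\label{thm:main}
Under (\ref{eq:range}),
\begin{equation}
\label{eq:main}
0\le\frac{\mathbf{r}^{2t}(\x,\y)}{\tilde p^{2t}(\x,\y)}
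\le\frac{4t-2}{\eps^3(K+2)}.
\end{equation}
For fixed $t$ and $\eps$ the ratio is therefore $\mathcal{O}(K^{-1})$,
uniformly in $\x$, $\y$ and the bases.
\end{theorem}

Together, the two statements give
\begin{equation}
1-\frac{4t-2}{\eps^3(K+2)}
\le\frac{\mathcal{K}^{2t}}{\tilde p^{2t}}
\le\Big(1+\frac{2}{\eps K}\Big)^{2t}.
\end{equation}
Thus the rate $\mathcal{O}(K^{-1})$ also holds if the residual is understood
as the actual error $|\tilde p^{2t}-\mathcal{K}^{2t}|$.

\subsection{The Role of the Relation Matrix $\R$}
\label{sec:relations}
The statement of \cite[Theorem~1]{lsgc} lists no hypotheses. Its proof
assumes Gaussian weights and bounded data. We first recover that case, and
then show that the statement is false without some restriction on $\R$.

\subsubsection{\bf Soft Assignment Coding}
Let $\R(\uu,\vv)=\exp(-\|\uu-\vv\|^2/(2\sigma^2))$, and let all nodes lie in
a set of diameter $\mathfrak{L}$. Then (\ref{eq:range}) holds with
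$\eps=\exp(-\mathfrak{L}^2/(2\sigma^2))$, and Theorem~\ref{thm:main} reads
\begin{equation}
\label{eq:gauss}
\frac{\mathbf{r}^{2t}}{\tilde p^{2t}}
\le\frac{4t-2}{K+2}\exp\Big(\frac{3\mathfrak{L}^2}{2\sigma^2}\Big).
\end{equation}
This is the theorem of \cite{lsgc}, with the same exponential factor. The
last display of that paper has $t$ in place of $4t-2$. However, the sum
leading to it has $2t$ terms and covers only the returns to $\x$, so the
argument there yields $4t$. Section~\ref{sec:equal} shows that no factor
below $4t-2$ is valid.

\subsubsection{\bf Locality-constrained Linear Coding}
Here most weights vanish, so (\ref{eq:range}) fails, and the conclusion can
fail with it. Take the bases to be the consecutive vertices of a regular
$K$-gon on the unit circle, with $K\ge5$. Let $\x$ and $\y$ be the midpoints
of the sides $\bb_1\bb_2$ and $\bb_2\bb_3$. LLC with two neighbors codes each
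node by the best affine combination of the two nearest other bases. By
symmetry both coefficients are $1/2$. The graph is thus a cycle, with $\x$
joined to $\bb_1,\bb_2$ and $\y$ joined to $\bb_2,\bb_3$, and every edge has
weight $1/2$. For $t=2$, seven paths have nonzero weight:
\begin{center}
\begin{tabular}{|c|c|}
\hline
Interior nodes $(\vv_1,\vv_2,\vv_3)$ & Weight of each\\
\hline
$(\bb_1,\x,\bb_2)$, $(\bb_2,\y,\bb_3)$ & $12/576$\\
$(\bb_2,\x,\bb_2)$, $(\bb_2,\y,\bb_2)$ & $9/576$\\
\hline
$(\bb_1,\bb_2,\bb_3)$ & $8/576$\\
$(\bb_2,\bb_1,\bb_2)$, $(\bb_2,\bb_3,\bb_2)$ & $6/576$\\
\hline
\end{tabular}
\end{center}
The first four form the residual, so $\mathbf{r}^4/\tilde p^4=21/31$ for
every $K\ge5$.

\section{Examples}
\label{sec:examples}
We now test the two factors in (\ref{eq:gauss}) on Gaussian graphs for which
the ratio can be computed exactly.

\subsection{One Cluster}
\label{sec:equal}
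If all nodes have the same position, then $\eps=1$ and all paths have equal
weight. Hence, as $K\to\infty$,
\begin{equation}
\frac{\mathbf{r}^{2t}}{\tilde p^{2t}}
=1-\Big(\frac{K}{K+2}\Big)^{2t-1}\sim\frac{4t-2}{K+2}.
\end{equation}
So the factor $4t-2$ cannot be lowered for any $t$. By continuity, requiring
distinct positions does not change this conclusion.

\subsection{Two Clusters}
Place $\x$ and $\y$ at one point and all bases at another, at distance
$\mathfrak{L}$. Then $d(\x)=d(\y)=2+\eps K$ and $d(\bb_i)=K+2\eps$. For
$t=1$, after removing a common factor, the two residual paths weigh
$1/(2+\eps K)$ each and the other $K$ paths weigh $\eps^2/(K+2\eps)$ each.
Therefore
\begin{equation}
\frac{\mathbf{r}^{2}}{\tilde p^{2}}
=\Big(1+\frac{\eps^2K(2+\eps K)}{2(K+2\eps)}\Big)^{-1}.
\end{equation}
For fixed $\eps$ this is asymptotic to $2/(\eps^3K)$, so at $t=1$ the bound
(\ref{eq:main}) is asymptotically attained for every $\eps$. If instead
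$\mathfrak{L}$ grows so that $\eps=1/K$, the ratio tends to $1$. Boundedness
of the data therefore cannot be omitted, even for Gaussian weights.

\section{Conclusion}
\label{sec:conclusion}
The $\mathcal{O}(K^{-1})$ rate has a local explanation. Each interior
position of a path can be filled in $K+2$ ways of comparable weight, and only
two of them revisit an endpoint. This observation gives the theorem of
\cite{lsgc} with the optimal numerical factor. We leave open which conditions
on sparse relation matrices, such as those of LLC and sparse coding, are
enough for a similar approximation.

\appendix[Proof of Theorem 1]
\emph{Theorem 1 (restated):} If $\eps\le\R\le1$ entrywise and $N=K+2$, then
$0\le\mathbf{r}^{2t}/\tilde p^{2t}\le(4t-2)/(\eps^3N)$.

\begin{IEEEproof}
Fix a position $1\le j\le2t-1$ and all nodes of the path other than $\vv_j$.
As a function of $\z=\vv_j$, the weight (\ref{eq:weight}) is a positive
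constant times
\[
f(\z)=\frac{\R(\vv_{j-1},\z)\,\R(\z,\vv_{j+1})}{d(\z)}.
\]
Since $\eps N\le d(\z)\le N$, we have $\eps^2/N\le f(\z)\le1/(\eps N)$, and so
\[
\frac{f(\x)+f(\y)}{\sum_{\z\in\mathbf{S}}f(\z)}
\le\frac{2/(\eps N)}{\eps^2}=\frac{2}{\eps^3N}.
\]
This holds for every choice of the other nodes, so the paths with
$\vv_j\in\{\x,\y\}$ carry at most a fraction $2/(\eps^3N)$ of the total
weight $\tilde p^{2t}$. Each path counted in $\mathbf{r}^{2t}$ is of this
kind for at least one of the $2t-1$ positions $j$. Summing over $j$ gives the
bound.
\end{IEEEproof}

\end{document}
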